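\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bd}{B^{\downarrow}}

\begin{document}

\title{Nonparametric Identification of Random Coefficients in Aggregate
Demand Models from Local Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider market level demand with random slopes and conditionally i.i.d.\
taste shocks of unknown distribution. Existing identification results for this
model require product qualities with large support. We show that arbitrarily
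small variation in the characteristics of two products, around a common value,
identifies the distribution of the slopes and of individual welfare changes,
and we describe the identified set exactly. It suffices that the true difference
of two shocks be smooth and light tailed, as in logit and probit models. The
slopes may have any distribution and may be dependent with the shocks. No
smoothness or tail condition is imposed on the competing structures, and the
slope distribution is recovered continuously from demand. Counterexamples show
that the smoothness and tail thresholds are sharp.
\end{abstract}

\section{Introduction}

Since Berry, Levinsohn and Pakes (1995, BLP), demand for differentiated products
has usually been modeled by aggregating the choices of consumers who differ in
two ways. They have random slopes on product characteristics, and they have
idiosyncratic tastes for the products themselves. The distribution of this
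heterogeneity determines who gains and who loses when a product changes.
Applications specify it parametrically, so it matters whether market data could
reveal it without such a specification.

Dunker, Hoderlein and Kaido (2022, DHK) show that they can, given enough variation
across markets. Their Theorem 3.1 and Corollary 3.1 identify the distribution of
slopes and shocks when the shocks are i.i.d.\ conditional on the slopes. The
variation required is considerable. The qualities of all rival products must be
able to fall until nobody buys them, and own quality must sweep out the entire
range of utilities. The other characteristics must either have full support or
vary on an open set, and in the second case all coefficients must have
exponential moments of every order. This last condition excludes lognormal
slopes, and also the logit shocks of BLP.

This paper shows that none of the large support conditions is needed. Suppose
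demand is known while the characteristics of two products vary in the same open
set. The set may be arbitrarily small and located anywhere, and all other
products may be held fixed. Suppose also that the true difference of the two
taste shocks is smooth and light tailed, in the sense of two Carleman conditions.
Then the distribution of the slopes is identified, whatever its tails
(Theorem \ref{thm:main}). The theorem also gives the exact identified set, and it
implies that the distribution of individual welfare changes is identified.

Local data would determine global demand for a simple reason if all admissible
demand functions were assumed to be analytic. We make no such assumption. The
true structure is distinguished from \emph{every} structure with conditionally
i.i.d.\ shocks, including discrete and heavy tailed ones and those with latent
consumer types. The reason is that substitution between two nearly identical
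products is a positive definite kernel. Irregularities in the behavior of
different consumers cannot cancel in this kernel. Smoothness of aggregate demand
in a small window therefore forces smoothness on any structure that fits it,
far outside the window.

The same argument shows that any sequence of structures whose demand converges in
the window has slope distributions converging to the true one
(Theorem \ref{thm:cont}). It also changes the comparison, emphasized by DHK,
between the BLP model and the pure characteristics model of Berry and Pakes
(2007). On the supports considered here, the BLP model is the one that needs less
variation (Theorem \ref{thm:pcm}).

Our hypotheses are not nested with those of DHK, who need neither smoothness nor
two products with overlapping characteristics. Smoothness can be dropped when
quality does have large support (Theorem \ref{thm:large}). With local variation,
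neither condition can be dropped (Theorem \ref{thm:sharp}).

\textbf{Related literature:} Berry and Haile (2014) identify the demand function
when prices are endogenous, and we take their result as our starting point.
Work on the distribution of coefficients falls into three groups. The first
relies on regressors with large support. Besides DHK, it includes Fox and Gandhi
(2016) and Fox (2021). Fox identifies the joint law of slopes and shocks without
sending utilities to minus infinity, using large support in choice specific
regressors. The second group fixes part of the distribution. Fox, Kim, Ryan and
Bajari (2012) and Wang (2021) assume logit shocks, and Kashaev (2018) restricts
the law of a latent index parametrically. Iaria and Wang (2024) prove that mixed
logit and probit shares are real analytic and use this for identification and
extrapolation.

The third group is closest to this paper. Chernozhukov, Fern\'andez-Val and Newey
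(2019) and Allen and Rehbeck (2020) leave the shock distribution unknown and
recover moments of the slopes, or their ratios, from derivatives of demand. Both
arguments need shocks that are independent of the slopes and characteristics
that are near zero for all products. Allen and Rehbeck obtain the distribution
if it is determined by its moments and certain derivatives of every order are
nonzero. We need none of these four conditions. On the other hand, their shocks
need not be conditionally i.i.d., and their models go beyond discrete choice.
Masten (2018) and Gaillac and Gautier (2021) study the trade-off between tails and
regressor support in linear random coefficient models.

Several of our tools have known antecedents. It is classical that a
characteristic function which is analytic near zero is determined by its values
there (Lukacs, 1970), and Lemma \ref{lem:ext} is an analog for demand systems.
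Differences of i.i.d.\ errors are used in panel deconvolution (Horowitz and
Markatou, 1996), and observations with nearly equal regressors are used by
Hoderlein and White (2012). Differentiating in the slope of a hyperplane to
generate moments, as in Lemma \ref{lem:loc}, is a device from support theorems
for the Radon transform (Strichartz, 1982). The last counterexample in
Theorem \ref{thm:sharp} adapts a familiar Fourier construction; see B\'elisle,
Mass\'e and Ransford (1997).

\textbf{Structure of the paper:} Section 2 describes the model and recalls how
demand is identified. Section 3 states the results for the BLP model and the pure
characteristics model, followed by the counterexamples. Section 4 gives an
outlook. All proofs are in the supplement.

\section{Preliminaries}

\subsection{Model}

There are $J\ge2$ products and an outside good, labeled $0$, with utility zero.
Consumer $i$ in market $t$ obtains from product $j$ the utility
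\begin{equation}\label{eq:util}
U_{ijt}=X_{jt}'\beta_{it}+D_{jt}+\epsilon_{ijt},\qquad
D_{jt}=X^{(1)}_{jt}+\Xi_{jt}.
\end{equation}
The vector $X_{jt}\in\R^d$ collects price and the other characteristics that have
random slopes. The \emph{quality} $D_{jt}$ is the sum of an observed
characteristic with unit coefficient and an unobserved characteristic, which may
be correlated with price. The vector
$\theta=(\beta,\epsilon_1,\dots,\epsilon_J)$ is independent of the
characteristics and has the same law in all markets. This is the model of DHK,
with price absorbed into $X_{jt}$.

A \emph{structure} is a Borel law $P$ of $\theta$. A \emph{market} is a vector
$w=(w_1,\dots,w_J)$ with $w_j=(x_j,\delta_j)\in\R^{d+1}$. We write
\[
v(w_j,b)=x_j'b+\delta_j,\qquad U_j(w)=v(w_j,\beta)+\epsilon_j,\qquad U_0(w)=0.
\]
Demand $\phi^P_k(w)$ is the probability that alternative $k$ is chosen. To allow
for atoms, ties are broken in the priority order $0,J,J-1,\dots,1$. The
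convention is irrelevant when $\theta$ has a density.

For $2\le K\le J$, let $\M_K$ be the class of structures for which there is a
latent type $\tau$, of any dimension, such that
$(\beta,\epsilon_{K+1},\dots,\epsilon_J)$ is a function of $\tau$ and
$\epsilon_1,\dots,\epsilon_K$ are i.i.d.\ given $\tau$. Enlarging the type shows
that $\M_J\subset\dots\subset\M_2$.

\begin{example}[Nonparametric BLP model]\label{ex:dhk}
The shocks $\epsilon_1,\dots,\epsilon_J$ are i.i.d.\ given $\beta$, with an
unknown distribution function $G(\cdot\mid\beta)$. This is the setting of
Corollary 3.1 in DHK. It lies in $\M_J$, with $\tau=\beta$.
\end{example}

\begin{example}[Error components]\label{ex:logit}
Let $\epsilon_j=\zeta_0+\sigma\zeta_j$ for $j\le K$, where
$\zeta_1,\dots,\zeta_K$ are i.i.d.\ and independent of
$\tau=(\beta,\zeta_0,\sigma,\epsilon_{K+1},\dots,\epsilon_J)$. The components of
$\tau$ may be arbitrarily dependent. This covers the random coefficients logit
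model, in which $-\zeta_0$ is the shock to the outside good. It also covers nested
logit models with the first $K$ products in one nest (Cardell, 1997).
\end{example}

\subsection{Structural Demand}

Quality is not observed, so the demand function must be identified first. Let
$S_t$ be the vector of market shares, and let $Z_t$ consist of the exogenous
characteristics and instruments. Suppose that demand can be inverted as
$D_{jt}=\psi_j(X_t,S_t)$ and that $E[\Xi_{jt}\mid Z_t]=0$. Suppose also that
$E[h(X_t,S_t)\mid Z_t]=0$ implies $h(X_t,S_t)=0$ almost surely for integrable $h$.
Then $\psi$ is identified, and with it $D_t$ and demand (Berry and Haile, 2014,
Theorem 1; DHK, Theorem 2.1).

We leave this step unchanged. Like DHK, we treat demand as known on the support
of $(X_t,D_t)$. Our results concern the map $P\mapsto\phi^P$, so they apply however
demand has been obtained.

\section{Identification of the Random Coefficient Distribution}

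We use demand only on the following set of markets.

\begin{ass}\label{as:supp}
For some $K\in\{2,\dots,J\}$, some nonempty open set $B\subset\R^{d+1}$ and some
fixed $\bar w_{K+1},\dots,\bar w_J$, demand is known on
$\Omega=B^K\times\{(\bar w_{K+1},\dots,\bar w_J)\}$.
\end{ass}

Up to labeling, this holds with $K=2$ whenever two products have equal
characteristics and quality at some interior point of the support. A larger $K$
or $B$ reveals more about the shocks, but is not needed for the slopes.

Let $\kappa$ be the consumer's choice among the alternatives $0,K+1,\dots,J$, and
let $R$ be its utility. If $K=J$, then $\kappa=0$ and $R=0$. Define
\[
e_j=\epsilon_j-R\quad(j\le K),\qquad
c(b)=\sup_{\omega\in B}v(\omega,b)\in(-\infty,\infty].
\]
A consumer with $e_j\le-c(\beta)$ never buys product $j$ in $\Omega$, and her
choices do not depend on how far $e_j$ lies below this threshold. Hence the most
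that demand can reveal is the law of
\begin{equation}\label{eq:star}
\theta^*=\big(\beta,\ \kappa,\ e_1\vee(-c(\beta)),\dots,e_K\vee(-c(\beta))\big),
\end{equation}
where $\vee$ denotes the maximum. This vector includes the slopes of all
consumers, even those who make the same choice throughout $\Omega$.

To see why the whole law of $\theta^*$ can be recovered, let $J=2$ and give both
products the characteristics $\omega\in B$. Suppose for illustration that their
utilities have a smooth density $g_\tau$ given $\tau$. Let $q(u_1,u_2)$ be the
share of product 1 after the qualities are lowered by $u_1$ and $u_2$. Then
\[
\frac{\partial q}{\partial u_2}(u_1,u_2)
=E\int_0^\infty g_\tau(s+u_1)\,g_\tau(s+u_2)\,ds,
\]
and differentiating $n$ times in each argument gives
\begin{equation}\label{eq:idea}
\frac{\partial^{2n+1}q}{\partial u_1^n\,\partial u_2^{n+1}}(0,0)
=E\int_0^\infty\big(g_\tau^{(n)}(s)\big)^2ds.
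\end{equation}
The left side is a derivative of aggregate demand at one market. The right side
controls the smoothness of $g_\tau$, across types, on an entire half-line. The
proofs use an integrated form of \eqref{eq:idea} that holds for every structure
in $\M_K$. It determines demand at all lower qualities. Variation in $x$ then
separates slopes from shocks among consumers who prefer the products to their
fallback. A second use of positivity accounts for the remaining consumers.

\subsection{BLP model}

Call a finite measure on $\R$ \emph{Carleman} if it is nonnegative, its even
moments $s_{2n}$ are finite, and $\sum_{n\ge1}s_{2n}^{-1/(2n)}=\infty$, where
$1/0=\infty$. A nonnegative measure is Carleman if it integrates $e^{a|t|}$ for
some $a>0$. Let $\eta=\epsilon_1-\epsilon_2$. In $\M_K$, its characteristic
function is nonnegative:
\begin{equation}\label{eq:cf}
\varphi_\eta(t)=E\,\big|E[e^{it\epsilon_1}\mid\tau]\big|^2.
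\end{equation}
The next two assumptions are imposed on the true structure only.

\begin{ass}\label{as:smooth}
The measure $\varphi_\eta(t)\,dt$ is Carleman.
\end{ass}

\begin{ass}\label{as:tail}
Either (a) the law of $\eta$ is Carleman, or (b) the law of $\|\beta\|$ is
Carleman.
\end{ass}

Assumptions \ref{as:smooth} and \ref{as:tail}(a) restrict a single scalar
variable. In the logit model, $\eta$ is logistic and
$\varphi_\eta(t)=\pi t/\sinh(\pi t)$, so both hold for every distribution of
$\beta$. They hold more generally in Example \ref{ex:logit} if the $\zeta_j$,
$j\ge1$, are Gumbel or normal and $\sigma$ is bounded away from zero and infinity.
Alternative (b) admits heavy tailed shocks, such as Cauchy shocks with normal
slopes. Any structure in $\M_K$ satisfies Assumption \ref{as:smooth} once
arbitrarily small independent normal noise is added to the shocks.

\begin{theorem}\label{thm:main}
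Suppose Assumption \ref{as:supp} holds, and let $P\in\M_K$ satisfy Assumptions
\ref{as:smooth} and \ref{as:tail}. For every $\tilde P\in\M_K$,
\[
\phi^{\tilde P}=\phi^P\text{ on }\Omega
\quad\Longleftrightarrow\quad
\theta^*\text{ has the same law under $\tilde P$ and $P$}.
\]
In particular, the law of $\beta$ is identified in $\M_K$.
\end{theorem}

In the model of DHK, two varying products are informative about the shocks of all
$J$ products.

\begin{corollary}\label{cor:dhk}
Under the hypotheses of Theorem \ref{thm:main}, let $P$ and $\tilde P$ be as in
Example \ref{ex:dhk} and have the same demand on $\Omega$. Then they give the same
law to
\[
\big(\beta,\ \epsilon_1\vee(-c(\beta)),\dots,\epsilon_J\vee(-c(\beta))\big).
\]
Moreover, $\tilde P=P$ if $c\equiv\infty$, or if $G(\cdot\mid\beta)$ is almost
surely real analytic under both structures.
\end{corollary}

The censoring in \eqref{eq:star} does not affect welfare comparisons within
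$\Omega$.

\begin{corollary}\label{cor:welfare}
Under the hypotheses of Theorem \ref{thm:main}, for any $w,w'\in\Omega$, the joint
law of $\beta$ and the individual welfare change
$\max_kU_k(w')-\max_kU_k(w)$ is identified in $\M_K$. This remains true if, in
either market, any of the first $K$ products are removed or have their quality
lowered by arbitrary amounts.
\end{corollary}

\begin{remark}
Exchangeable shocks would not suffice. Let $K=J$, let $B$ be bounded, and take a
logit model with bounded slopes. Shift by a fixed vector the slopes of those
consumers whose shocks all lie below $-L$. For large $L$, these consumers buy
nothing in $\Omega$, before or after the shift. Demand is unchanged and the shocks
remain exchangeable given $\beta$, but the mean of $\beta$ has moved. By
Theorem \ref{thm:main}, the new structure cannot belong to $\M_K$.
\end{remark}

Uniqueness within a class of smooth structures would leave open whether very
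different structures can fit demand arbitrarily well. The next result rules this
out for the slopes.

\begin{theorem}\label{thm:cont}
Under the hypotheses of Theorem \ref{thm:main}, let $P_N\in\M_K$ be any sequence
with $\phi^{P_N}\to\phi^P$ pointwise on $\Omega$. Then the law of $\beta$ under
$P_N$ converges weakly to its law under $P$.
\end{theorem}

No tightness or smoothness is assumed of the sequence. Finally, if quality does
cover the range of utilities, Assumption \ref{as:smooth} is unnecessary.

\begin{theorem}\label{thm:large}
Suppose Assumption \ref{as:supp} holds with $B=B_x\times I$, where $I$ is an open
interval and $P(-x'\beta-e_j\in I)=1$ for all $x\in B_x$ and $j\le K$. Let
$\phi^{\tilde P}=\phi^P$ on $\Omega$. Then $(\beta,\kappa,e_1,\dots,e_K)$ has the
same law under $P$ and $\tilde P$ in each of the following cases:
\begin{enumerate}
\item[(a)] $P$ and $\tilde P$ are arbitrary structures and $P$ satisfies
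Assumption \ref{as:tail}(a);
\item[(b)] $P,\tilde P\in\M_K$ and $P$ satisfies Assumption \ref{as:tail}(b).
\end{enumerate}
\end{theorem}

For $K=J$ the conclusion is $\tilde P=P$. On such supports, case (a) gives the
conclusion of Corollary 3.1 in DHK with bounded $x$, with arbitrarily dependent
shocks, and with no moment condition on the slopes.

\subsection{Pure Characteristics Demand Models}

Now let $\epsilon\equiv0$. A structure is then a law $F$ of $\beta$, and $R$ and
$\kappa$ are functions of $\beta$. Assumption \ref{as:smooth} fails, but the
identified set can be found directly. Let $C=\{b:c(b)>R(b)\}$ be the set of slopes
at which one of the first $K$ products is bought somewhere in $\Omega$.

\begin{theorem}\label{thm:pcm}
Suppose Assumption \ref{as:supp} holds. In the pure characteristics model, two
laws of $\beta$ generate the same demand on $\Omega$ if and only if they coincide
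on $C$ and assign the same mass to each set $\{b\notin C:\kappa(b)=k\}$.
\end{theorem}

Thus $F$ is identified if $F(C)=1$, without the moment condition in Assumption
3.4(ii) of DHK. Outside $C$, only the fallback shares are revealed. In the BLP
model, by contrast, the smoothness of the shocks reveals the entire slope
distribution, however small $B$ is.

\subsection{Sharpness of the conditions}

If the even moments of a measure are bounded by $C_0^{n+1}\mu_n^2$ and
$\sum_n\mu_n^{-1/n}=\infty$, the measure is Carleman. Parts (ii) and (iii) below
show that no log-convex bound with a convergent series can take the place of this
condition. Part (i) shows that $\Omega$ cannot be replaced by an arbitrary open
set.

\begin{theorem}\label{thm:sharp}
Let $J=K=2$, let $B$ be bounded, and let $(\mu_n)$ be a positive log-convex
sequence with $\sum_{n\ge1}\mu_n^{-1/n}<\infty$. For each of the following
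statements there are $P,\tilde P\in\M_2$ that satisfy it and have different laws
of $\beta$.
\begin{enumerate}
\item[(i)] Demand agrees on a neighborhood of a prescribed market $w^0$ with
$w_1^0\ne w_2^0$. Under $P$, the slopes are bounded and the shocks are i.i.d.\
standard normal and independent of the slopes.
\item[(ii)] Demand agrees on $B^2$. Both structures are as in Example
\ref{ex:dhk}, have compactly supported densities, and satisfy
$\int t^{2n}\varphi_\eta(t)\,dt\le C_0^{n+1}\mu_n^2$ for some $C_0$ and all $n$.
\item[(iii)] Demand agrees on $B^2$. Both structures have i.i.d.\ shocks
independent of $\beta$, satisfy Assumption \ref{as:smooth}, and satisfy
$E\eta^{2n}+E\|\beta\|^{2n}\le C_0^{n+1}\mu_n^2$ for some $C_0$ and all $n$.
\end{enumerate}
\end{theorem}

For $J=2$, the markets at which two products coincide are therefore exactly those
whose every neighborhood identifies the slope distribution in $\M_2$, for all
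structures satisfying Assumptions \ref{as:smooth} and \ref{as:tail}.

\section{Outlook}

With conditionally i.i.d.\ shocks, competition between two similar products can
take the place of large support in identifying the distribution of random
coefficients. Several questions remain open. Theorem \ref{thm:cont} gives no rate,
and since the argument relies on unique continuation, we expect rates to be slow.
We have not weakened the completeness condition used to identify demand. We also
do not know whether an identity like \eqref{eq:idea} yields local identification
in the bundle models of DHK.

\begin{thebibliography}{99}\small
\bibitem{AR} Allen, R., and J. Rehbeck (2020). Identification of random
coefficient latent utility models. arXiv:2003.00276.
\bibitem{BMR} B\'elisle, C., J.-C. Mass\'e, and T. Ransford (1997). When is a
probability measure determined by infinitely many projections? \emph{Annals of
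Probability} 25, 767--786.
\bibitem{BH} Berry, S., and P. Haile (2014). Identification in differentiated
products markets using market level data. \emph{Econometrica} 82, 1749--1797.
\bibitem{BLP} Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in
market equilibrium. \emph{Econometrica} 63, 841--890.
\bibitem{BP} Berry, S., and A. Pakes (2007). The pure characteristics demand
model. \emph{International Economic Review} 48, 1193--1225.
\bibitem{Ca} Cardell, N. S. (1997). Variance components structures for the
extreme-value and logistic distributions with application to models of
heterogeneity. \emph{Econometric Theory} 13, 185--213.
\bibitem{CFN} Chernozhukov, V., I. Fern\'andez-Val, and W. Newey (2019).
Nonseparable multinomial choice models in cross-section and panel data.
\emph{Journal of Econometrics} 211, 104--116.
\bibitem{DHK} Dunker, F., S. Hoderlein, and H. Kaido (2022). Nonparametric
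identification of random coefficients in endogenous and heterogeneous aggregate
demand models. arXiv:2201.06140.
\bibitem{Fo} Fox, J. (2021). A note on nonparametric identification of
distributions of random coefficients in multinomial choice models. \emph{Annals
of Economics and Statistics}; also NBER Working Paper 23621.
\bibitem{FG} Fox, J., and A. Gandhi (2016). Nonparametric identification and
estimation of random coefficients in multinomial choice models. \emph{RAND
Journal of Economics} 47, 118--139.
\bibitem{FKRB} Fox, J., K. Kim, S. Ryan, and P. Bajari (2012). The random
coefficients logit model is identified. \emph{Journal of Econometrics} 166,
204--212.
\bibitem{GG} Gaillac, C., and E. Gautier (2021). Nonparametric classes for
identification in random coefficients models when regressors have limited
variation. arXiv:2105.11720.
\bibitem{HW} Hoderlein, S., and H. White (2012). Nonparametric identification in
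nonseparable panel data models with generalized fixed effects. \emph{Journal of
Econometrics} 168, 300--314.
\bibitem{Ho} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial
Differential Operators I}, 2nd ed. Springer.
\bibitem{HM} Horowitz, J., and M. Markatou (1996). Semiparametric estimation of
regression models for panel data. \emph{Review of Economic Studies} 63, 145--168.
\bibitem{IW} Iaria, A., and A. Wang (2024). Real analytic discrete choice models
of demand: theory and implications. \emph{Econometric Theory}, published online.
\bibitem{Ka} Kashaev, N. (2018). Identification and estimation of multinomial
choice models with latent special covariates. arXiv:1811.05555.
\bibitem{Lu} Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.
\bibitem{Ma} Masten, M. (2018). Random coefficients on endogenous variables in
simultaneous equations models. \emph{Review of Economic Studies} 85, 1193--1250.
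\bibitem{ST} Shohat, J., and J. Tamarkin (1943). \emph{The Problem of Moments}.
American Mathematical Society.
\bibitem{St} Strichartz, R. (1982). Radon inversion: variations on a theme.
\emph{American Mathematical Monthly} 89, 377--384, 420--423.
\bibitem{Wa} Wang, A. (2021). Sieve BLP: a semi-nonparametric model of demand for
differentiated products. Warwick Economics Research Paper 1304.
\end{thebibliography}

\appendix

\section{Supplement}

\subsection{Notation and classical results}

We write $y^+=y\vee0$ and $\hat f(t)=\int e^{it'y}f(y)\,dy$. The set of
characteristics obtained from $B$ by lowering quality is
\[
\Bd=\{(x,\delta-u):(x,\delta)\in B,\ u\ge0\}.
\]
Conditional expectations given $\tau$ are computed from a regular conditional
distribution. We use three classical facts.

\begin{enumerate}
\item[(F1)] \emph{Carleman's theorem} (Shohat and Tamarkin, 1943). A Carleman
measure is the only nonnegative measure on $\R$ with its moments.
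\item[(F2)] \emph{The Denjoy--Carleman theorem} (H\"ormander, 1990, Theorems 1.3.5
and 1.3.8). Let $(M_n)_{n\ge0}$ be positive and log-convex. The series
$\sum M_n^{-1/n}$ and $\sum M_n/M_{n+1}$ converge or diverge together. If they
diverge, a smooth function on an interval that satisfies
$\sup|f^{(n)}|\le C_0^{n+1}M_n$ for all $n$ and vanishes on an open subinterval is
zero. If they converge, some smooth compactly supported probability density
satisfies such bounds.
\item[(F3)] If $f$ is $C^1$ on a half-line or on $\R$, and $f,f'\in L^2$ there,
then $\sup f^2\le2\|f\|_2\|f'\|_2$. This follows by integrating $(f^2)'$.
\end{enumerate}

If $Y$ has a Carleman law and $|Y'|\le a|Y|+b$, then $Y'$ has a Carleman law, by
Minkowski's inequality and the monotonicity of $L^p$ norms. A nonnegative measure
dominated by a multiple of a Carleman measure is also Carleman.

When the true structure satisfies Assumption \ref{as:smooth}, put
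\[
m_n=\Big(\frac1{2\pi}\int t^{2n}\varphi_\eta(t)\,dt\Big)^{1/2},\qquad
M_n=(2m_nm_{n+1})^{1/2}.
\]
The sequence $(m_n)$ is positive, and it is log-convex by the Cauchy--Schwarz
inequality. So $\sum m_n/m_{n+1}=\infty$ by (F2). The sequence $(M_n)$ is
log-convex as well, and
$M_n/M_{n+1}=(m_n/m_{n+2})^{1/2}\ge m_{n+1}/m_{n+2}$. Hence the divergent case of
(F2) applies to $(M_n)$.

For a point $\omega=(x,\delta)$, we will study $V_j=v(\omega,\beta)+e_j$, $j\le K$.
It is convenient to state Lemmas \ref{lem:qa}, \ref{lem:loc} and \ref{lem:fill} for
arbitrary laws $Q,\tilde Q$ of a vector $(\beta,\kappa,V_1,\dots,V_K)$ in which
$\kappa$ takes finitely many values. We call such a law \emph{conditionally
i.i.d.}\ if $(\beta,\kappa)$ is a function of a type $\tau$ given which the $V_j$
are i.i.d. Assumptions \ref{as:smooth} and \ref{as:tail} are then read with
$\eta=V_1-V_2$.

\subsection{Proofs}

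\begin{lemma}\label{lem:qa}
Let $Q$ be conditionally i.i.d.\ and satisfy Assumption \ref{as:smooth}. Let $Z$
be a square integrable real function of $\tau$. If the signed measure
$E[Z1\{V_1\in\cdot\}]$ vanishes on a nonempty open interval, then $EZ=0$.
\end{lemma}

\begin{proof}[\rm\bf Proof of Lemma \ref{lem:qa}]
The Fourier transform of the measure is $E\big[Z\,E[e^{itV_1}\mid\tau]\big]$. By
\eqref{eq:cf}, its squared modulus is at most $E[Z^2]\varphi_\eta(t)$. By
Plancherel's theorem, the measure has a smooth density $p$ with
$\|p^{(n)}\|_2\le(EZ^2)^{1/2}m_n$. Then (F3) gives
$\sup|p^{(n)}|\le(EZ^2)^{1/2}M_n$, and (F2) gives $p\equiv0$. Thus $EZ=\int p=0$.
\end{proof}

The next lemma is the main step. We state it for sequences because
Theorem \ref{thm:cont} requires this. For identification, the sequence is
constant.

\begin{lemma}\label{lem:ext}
Let $P\in\M_K$ satisfy Assumption \ref{as:smooth}. Let $P_N\in\M_K$ satisfy
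$\phi^{P_N}\to\phi^P$ pointwise on $\Omega$. Then the convergence holds on
$(\Bd)^K\times\{(\bar w_{K+1},\dots,\bar w_J)\}$. Moreover, for every $w\in\Omega$,
the law of
\begin{equation}\label{eq:cens}
\big(\kappa,\ (v(w_1,\beta)+e_1)^+,\dots,(v(w_K,\beta)+e_K)^+\big)
\end{equation}
under $P_N$ converges weakly to its law under $P$.
\end{lemma}

\begin{proof}[\rm\bf Proof of Lemma \ref{lem:ext}]
Take two of the first $K$ products and label them 1 and 2. Their priority in ties
will not matter. Fix the characteristics of all other products at any values for
which demand converges at every $(w_1,w_2)\in B^2$. Steps 1 and 2 show that it
then converges at every $(w_1,w_2)\in(\Bd)^2$.

In each structure, enlarge $\tau$ by the shocks of all products other than 1 and
2. The highest utility $R'$ among the alternatives other than 1 and 2 is then a
function of $\tau$. Fix $(x,\delta)\in B$ and $r>0$ such that
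$(x,\delta-u)\in B$ for $|u|<r$. The variables
\[
Y_j=x'\beta+\delta+\epsilon_j-R',\qquad j=1,2,
\]
are i.i.d.\ given $\tau$.

\emph{Step 1: demand bounds the smoothness of the types.} For
$\rho\in C_c^\infty(-r,r)$ and any structure in $\M_K$, define
\[
A_\rho(s)=E[\rho(Y_1-s)\mid\tau],\qquad
\En(\rho)=E\int_0^\infty A_\rho(s)^2\,ds.
\]
Let $q(u_1,u_2)$ be the share of product 1 when $w_j=(x,\delta-u_j)$ for $j=1,2$.
For each realization of $\theta$ and almost every $(u_1,u_2)$, product 1 is chosen
if and only if $u_1<Y_1$ and $u_2>u_1+Y_2-Y_1$. Integrating in $u_2$ and then
substituting $s=Y_1-u_1$, we find
\begin{multline*}
-\iint\rho(u_1)\rho'(u_2)\,1\{u_1<Y_1,\ u_2>u_1+Y_2-Y_1\}\,du_2\,du_1\\
=\int_0^\infty\rho(Y_1-s)\rho(Y_2-s)\,ds.
\end{multline*}
The integral of the absolute value of the last integrand is at most
$\|\rho\|_2^2$. Fubini's theorem and conditional independence therefore give
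\begin{equation}\label{eq:energy}
\En(\rho)=-\iint\rho(u_1)\rho'(u_2)\,q(u_1,u_2)\,du_1\,du_2.
\end{equation}
Write $E_N,\En_N$ for quantities under $P_N$, and $\En_P$ for $\En$ under $P$. By
\eqref{eq:energy} and dominated convergence, $\En_N(\rho)\to\En_P(\rho)$ for every
$\rho\in C_c^\infty(-r,r)$.

From now on let $\rho$ be a probability density. The Fourier transform of
$A_{\rho^{(n)}}$ has modulus at most $|t|^n|E[e^{it\epsilon_1}\mid\tau]|$. By
Plancherel's theorem and \eqref{eq:cf}, $\En_P(\rho^{(n)})\le m_n^2$. Since
$A_{\rho^{(n)}}'=-A_{\rho^{(n+1)}}$, (F3) and H\"older's inequality yield
\begin{equation}\label{eq:sup}
\limsup_N E_N\sup_{s\ge0}|A_{\rho^{(n)}}(s)|
\le\lim_N\sqrt2\,\big(\En_N(\rho^{(n)})\,\En_N(\rho^{(n+1)})\big)^{1/4}
\le M_n.
\end{equation}

\emph{Step 2: continuation to lower qualities.} Let $w_2$ be any point such that
demand converges on $B\times\{w_2\}$. Fix an alternative $k\ne1$. Let $f_N(u)$ be
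its share under $P_N$ when $w_1=(x,\delta-u)$, and let $f(u)$ be its share under
$P$. These functions are nondecreasing, take values in $[0,1]$, and satisfy
$f_N\to f$ on $(-r,r)$.

Let $\kappa'$ be the choice made when product 1 is unavailable, and put
$T=(v(w_2,\beta)+\epsilon_2-R')^+$. For all but countably many $u$,
\[
f_N(u)=P_N(\kappa'=k,\ Y_1-T\le u).
\]
The mollified function $f_{N,\rho}(u)=\int f_N(u+y)\rho(y)\,dy$ therefore has
derivative $E_N[1\{\kappa'=k\}\rho(Y_1-T-u)]$. The pair $(\kappa',T)$ is a
function of $(\tau,\epsilon_2)$, and $Y_1$ is independent of $\epsilon_2$ given
$\tau$. Hence
\begin{equation}\label{eq:der}
f_{N,\rho}^{(n+1)}(u)=(-1)^nE_N\big[1\{\kappa'=k\}\,A_{\rho^{(n)}}(T+u)\big].
\end{equation}

By Helly's theorem, every subsequence of $(f_N)$ has a further subsequence that
converges pointwise to a nondecreasing function $f_\infty$. Along it, each
derivative of $f_{N,\rho}$ converges to that of $f_{\infty,\rho}$, because the
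derivatives can be placed on $\rho$. Since $T\ge0$, \eqref{eq:sup} and
\eqref{eq:der} give
\[
|f_{\infty,\rho}^{(n+1)}|\le M_n\quad\text{on }(0,\infty),\qquad n\ge0.
\]
Let $\rho$ concentrate at zero. The distributional derivatives of $f_\infty$ on
$(0,\infty)$ obey the same bounds. So $f_\infty$ equals a smooth function almost
everywhere on $(0,\infty)$, and everywhere there by monotonicity. The same holds
for $f$, by the argument with the constant sequence $P$.

The function $h=(f_\infty-f)'$ thus satisfies $|h^{(n)}|\le2M_n$ on $(0,\infty)$
and vanishes on $(0,r)$. By (F2) it is zero, so $f_\infty=f$ on $(-r,\infty)$. As
the subsequence was arbitrary, $f_N(u)\to f(u)$ for all $u\ge0$. The share of
product 1 is one minus the other shares, and $(x,\delta)\in B$ was arbitrary.
Demand therefore converges on $\Bd\times\{w_2\}$.

Applying this for every $w_2\in B$ gives convergence on $\Bd\times B$. Applying it
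again with the two products interchanged, for every $w_1\in\Bd$, gives convergence
on $(\Bd)^2$.

\emph{Step 3: all $K$ products.} Suppose demand converges on
$(\Bd)^l\times B^{K-l}$ for some $l\le K-2$, as it does for $l=0$. Steps 1 and 2,
applied to products $l+1$ and $l+2$, give the same statement for $l+2$, and hence
for $l+1$. By induction it holds for $K$.

Finally, let $w\in\Omega$, $k\in\{0,K+1,\dots,J\}$ and $u_1,\dots,u_K\ge0$. By the
tie convention, the share of $k$ after each $\delta_j$, $j\le K$, is lowered by
$u_j$ is the probability of
\[
\{\kappa=k,\ (v(w_j,\beta)+e_j)^+\le u_j\text{ for all }j\le K\}.
\]
The distribution function of \eqref{eq:cens} thus converges everywhere.
\end{proof}

The next two lemmas start from the following hypothesis on $Q$ and $\tilde Q$.

\medskip\noindent
(H) For some $r>0$ and all $z_1,z_2\in\R^d$ of norm less than $r$, the vector
\[
\big(\kappa,\ (V_1+z_1'\beta)^+,\ (V_2+z_2'\beta)^+,\ V_3^+,\dots,V_K^+\big)
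\]
has the same law under $Q$ and $\tilde Q$.

\begin{lemma}\label{lem:loc}
Assume (H). Suppose either that $Q$ satisfies Assumption \ref{as:tail}(a), or that
$Q$ satisfies Assumption \ref{as:tail}(b) and both laws are conditionally i.i.d.
Then $Q$ and $\tilde Q$ coincide on the event $\{V_1>0,\dots,V_K>0\}$.
\end{lemma}

\begin{proof}[\rm\bf Proof of Lemma \ref{lem:loc}]
Call a quantity \emph{common} if it is the same under $Q$ and $\tilde Q$. Fix $k$
and $u_3,\dots,u_K\ge0$, and put $W=1\{\kappa=k\}\prod_{j=3}^K1\{V_j>u_j\}$. By
uniqueness of Fourier transforms, it suffices to show that
\begin{equation}\label{eq:goal}
E[We^{is'\beta}\chi_1(V_1)\chi_2(V_2)]
\end{equation}
is common for all $s\in\R^d$ and all nonnegative $\chi_1,\chi_2\in C_c(0,\infty)$.
Fix $z$ with $\|z\|<r$ and write $\gamma=z'\beta$.

\emph{Case (a).} By (H), the law of $\Delta=|V_1^+-V_2^+|$ is common. It is
Carleman, since $\Delta\le|\eta|$. For $\lambda\in(0,1)$ and $L>0$, let
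\[
Y^\lambda=\big(V_1+\lambda\gamma,\ V_2-(1-\lambda)\gamma\big),\qquad
H_L=\{y\in(0,\infty)^2:|y_1-y_2|<L\}.
\]
We first show that
\begin{equation}\label{eq:trap}
Y^\lambda\in H_L\quad\Longrightarrow\quad
\min(\lambda,1-\lambda)\,|\gamma|\le\Delta+L.
\end{equation}
If $\gamma\ge0$, then $V_2^+=Y_2^\lambda+(1-\lambda)\gamma$ and
$V_1^+\le Y_1^\lambda$, so $\Delta\ge(1-\lambda)\gamma-L$. If $\gamma<0$, then
$V_1^+=Y_1^\lambda+\lambda|\gamma|$ and $V_2^+\le Y_2^\lambda$, so
$\Delta\ge\lambda|\gamma|-L$. This proves \eqref{eq:trap}. In particular, under
both laws $\gamma$ has moments of all orders on $\{Y^\lambda\in H_L\}$.

We claim that $E[W\gamma^n\chi(Y^\lambda)]$ is common for all $n\ge0$, all
$\lambda\in(0,1)$ and all bounded Borel $\chi$ that vanish outside $H_L$. For
$n=0$ this follows from (H). Assume it for $n$. Given $\rho\in C_c^\infty(H_L)$,
set
\[
\chi(y)=\int_0^\infty\rho(y_1-s,y_2-s)\,ds.
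\]
This function is smooth and bounded, vanishes outside $H_L$, and satisfies
$(\partial_1+\partial_2)\chi=\rho$. Since
$\partial_\lambda Y^\lambda=(\gamma,\gamma)$,
\[
\frac{d}{d\lambda}E[W\gamma^n\chi(Y^\lambda)]=E[W\gamma^{n+1}\rho(Y^\lambda)].
\]
Differentiation under the expectation is justified by \eqref{eq:trap}, which
bounds the last integrand by a multiple of $(\Delta+L)^{n+1}$, locally uniformly
in $\lambda$. So the right side is common. A finite signed measure on $H_L$ is
determined by its integrals against $C_c^\infty(H_L)$, which proves the claim for
$n+1$.

Now take $\chi(y)=\chi_1(y_1)\chi_2(y_2)$ and $L$ large. The nonnegative measure
$E[W\chi(Y^{1/2})1\{\gamma\in\cdot\}]$ has common moments, and it is Carleman by
\eqref{eq:trap}. By (F1) it is common. Hence so is
\[
E\big[We^{itz'\beta}\chi_1(V_1+z'\beta/2)\,\chi_2(V_2-z'\beta/2)\big],
\qquad t\in\R.
\]
Setting $z=s/t$ and letting $t\to\infty$ shows that \eqref{eq:goal} is common.

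\emph{Case (b).} Enlarge $\tau$ by $V_3,\dots,V_K$, so that $W$ is a function of
$\tau$. Let $\mathcal C$ be the set of bounded continuous real functions that
vanish on $(-\infty,0]$. For $n\ge0$, $|\lambda|<1$ and $\chi\in\mathcal C$, define
\[
A(n,\lambda,\chi)=W\gamma^nE[\chi(V_1+\lambda\gamma)\mid\tau]
\]
under $Q$, and define $\tilde A(n,\lambda,\chi)$ in the same way under $\tilde Q$.
The inner products
\[
E[A(0,\lambda_1,\chi_1)A(0,\lambda_2,\chi_2)]
=E[W\chi_1(V_1+\lambda_1\gamma)\chi_2(V_2+\lambda_2\gamma)]
\]
are common by (H). So $A(0,\lambda,\chi)\mapsto\tilde A(0,\lambda,\chi)$ extends to
a linear isometry $\mathcal I$ on the closed span $\mathcal H$ of these variables
in $L^2$. We use the following consequence. If $A_l\in\mathcal H$, $A_l\to A$ in
$L^2$, and $\mathcal IA_l\to\tilde A$ almost surely, then $A\in\mathcal H$ and
$\mathcal IA=\tilde A$. In particular, $\tilde A$ is square integrable.

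We claim that $A(n,\lambda,\chi)\in\mathcal H$ and
$\mathcal IA(n,\lambda,\chi)=\tilde A(n,\lambda,\chi)$ for all $n,\lambda,\chi$.
Assume this for $n$. Let $\rho\in C_c^\infty(0,\infty)$ and
$\chi(y)=\int_{-\infty}^y\rho$. The difference quotients of $A(n,\lambda,\chi)$ in
$\lambda$ converge pointwise to $A(n+1,\lambda,\rho)$. They are bounded by
$|\gamma|^{n+1}\sup|\rho|$, so under $Q$ they converge in $L^2$. Their images
converge pointwise to $\tilde A(n+1,\lambda,\rho)$. This proves the claim for
$(n+1,\lambda,\rho)$. Every element of $\mathcal C$ is a bounded pointwise limit of
such functions $\rho$, and the same limiting argument completes the induction.

It follows that
\[
E[W\gamma^n\chi_1(V_1)\chi_2(V_2)]=E[A(n,0,\chi_1)A(0,0,\chi_2)]
\]
is common. Under $\tilde Q$, the left side converges absolutely by the
Cauchy--Schwarz inequality, because $\chi_1,\chi_2\ge0$. The measure
$E[W\chi_1(V_1)\chi_2(V_2)1\{\gamma\in\cdot\}]$ is Carleman under $Q$, so it is
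common by (F1). Every $s$ is a multiple of some $z$ with $\|z\|<r$, so
\eqref{eq:goal} is common.
\end{proof}

\begin{lemma}\label{lem:fill}
Assume (H). Let $Q$ and $\tilde Q$ be conditionally i.i.d., and let $Q$ satisfy
Assumptions \ref{as:smooth} and \ref{as:tail}. Then
$(\beta,\kappa,V_1^+,\dots,V_K^+)$ has the same law under $Q$ and $\tilde Q$.
\end{lemma}

\begin{proof}[\rm\bf Proof of Lemma \ref{lem:fill}]
Under $Q$, let $Z$ be a square integrable function of $\tau$ that is orthogonal to
$Q(V_1>u\mid\tau)$ for every $u\ge0$. Then $E[Z1\{V_1\in\cdot\}]$ vanishes on
$(0,\infty)$, and Lemma \ref{lem:qa} gives $EZ=0$. The constant $1$ therefore lies
in the closed span of these conditional probabilities. So there are finite linear
combinations $\chi_l$ of indicators $1_{(u,\infty)}$, $u\ge0$, such that
\begin{equation}\label{eq:one}
E[\chi_l(V_1)\mid\tau]\to1\quad\text{in }L^2.
\end{equation}
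Under either law,
\[
E\big(E[\chi_l(V_1)\mid\tau]-1\big)^2=E\big[(\chi_l(V_1)-1)(\chi_l(V_2)-1)\big].
\]
The right side depends only on the law of $(V_1^+,V_2^+)$. Hence \eqref{eq:one}
holds under $\tilde Q$ as well.

We claim that, for every $\mathcal J\subset\{1,\dots,K\}$, the expectation
\[
E\Big[h(\beta,\kappa)\prod_{j\in\mathcal J}1\{V_j>u_j\}\Big]
\]
is the same under both laws for all bounded Borel $h$ and all $u_j\ge0$. For
$\mathcal J=\{1,\dots,K\}$, this is Lemma \ref{lem:loc}. Suppose it holds for
$\mathcal J$, and let $i\in\mathcal J$. By linearity, the factor $1\{V_i>u_i\}$ can
be replaced by $\chi_l(V_i)$. By conditional independence, it can then be replaced
by $E[\chi_l(V_1)\mid\tau]$. Letting $l\to\infty$ and using \eqref{eq:one} under
both laws proves the claim for $\mathcal J\setminus\{i\}$. The claim thus holds for
all $\mathcal J$, and these expectations determine the stated law.
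\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:main}]
The choice at $w\in\Omega$ is a function of the vector \eqref{eq:cens}. Since
$v(w_j,\beta)\le c(\beta)$, this vector is unchanged when $e_j$ is replaced by
$e_j\vee(-c(\beta))$. So the law of $\theta^*$ determines demand on $\Omega$.

Conversely, suppose $\phi^{\tilde P}=\phi^P$ on $\Omega$. Fix $\omega\in B$ and put
$V_j=v(\omega,\beta)+e_j$. Since $R$ and $\kappa$ are functions of $\tau$, the law
of $(\beta,\kappa,V_1,\dots,V_K)$ is conditionally i.i.d.\ under both structures,
and $V_1-V_2=\eta$. Lemma \ref{lem:ext} with $P_N=\tilde P$ gives (H), because $B$
is open. We have $V_j^+-v(\omega,\beta)=e_j\vee(-v(\omega,\beta))$. By
Lemma \ref{lem:fill}, the vector
\begin{equation}\label{eq:omega}
\Big(\beta,\ \kappa,\ \big(e_j\vee(-v(\omega,\beta))\big)_{j\le K}\Big)
\end{equation}
therefore has the same law under $P$ and $\tilde P$.

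Let $\omega^1,\omega^2,\dots$ be dense in $B$, and let
$c_l(b)=\max_{i\le l}v(\omega^i,b)$. Partition $\R^d$ according to the first index
$i$ that attains this maximum. Using \eqref{eq:omega} with $\omega=\omega^i$ on the
event that $\beta$ lies in the $i$th cell, we see that
$\big(\beta,\kappa,(e_j\vee(-c_l(\beta)))_{j\le K}\big)$ has the same law under
both structures. As $l\to\infty$, this vector converges pointwise to $\theta^*$.
\end{proof}

\begin{proof}[\rm\bf Proof of Corollary \ref{cor:dhk}]
Under $P$, apply Lemma \ref{lem:qa} with $V_j=\epsilon_j$ and
$Z=1\{G(-l\mid\beta)=0\}$, for $l=1,2,\dots$. The measure in that lemma vanishes on
$(-\infty,-l)$, so $EZ=0$. Thus $G(\cdot\mid\beta)$ is almost surely positive
everywhere, and
\[
P(\kappa=0\mid\beta)=\prod_{k>K}G\big(-v(\bar w_k,\beta)\mid\beta\big)>0.
\]
By Theorem \ref{thm:main}, this conditional probability is the same under
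$\tilde P$. In both structures, $\kappa$ is independent of $\epsilon_1$ given
$\beta$, and $e_1=\epsilon_1$ when $\kappa=0$. Conditioning the law of $\theta^*$
on $\beta$ and $\kappa=0$ therefore gives the conditional law of
$\epsilon_1\vee(-c(\beta))$ given $\beta$. The first assertion follows because the
shocks are i.i.d.\ given $\beta$.

If $c\equiv\infty$, there is no censoring. In general, the two conditional
distribution functions agree on the half-line $(-c(\beta),\infty)$, so they agree
everywhere if both are real analytic.
\end{proof}

\begin{proof}[\rm\bf Proof of Corollary \ref{cor:welfare}]
In each market considered,
$\max_kU_k(w)=R+\max_{j\le K}(v(w_j,\beta)+e_j)^+$, where a removed product
contributes zero to the last maximum. The term $R$ cancels in the difference. What
remains is a function of $\theta^*$, because $v(w_j,\beta)\le c(\beta)$.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:cont}]
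By fixing $w_3,\dots,w_K$ and using $\M_K\subset\M_2$, we may assume $K=2$. Choose
$(x,\delta)\in B$ and $r>0$ such that $(x+z,\delta)\in B$ whenever
$\|z\|_1\le2r$. Put $V_j=x'\beta+\delta+e_j$. By Lemma \ref{lem:ext}, the law of
\begin{equation}\label{eq:pair}
\big((V_1+z_1'\beta)^+,\ (V_2+z_2'\beta)^+\big),\qquad \|z_1\|_1,\|z_2\|_1\le2r,
\end{equation}
under $P_N$ converges to its law under $P$. The variable
$T=\max_{j=1,2}(V_j+2r\|\beta\|_\infty)^+$ is the maximum of $4d$ variables of the
form appearing in \eqref{eq:pair}. It is therefore tight under $(P_N)$.

Let $\Gamma$ be the conditional law of $V_1$ given $\tau$. Regard $\beta$ as an
element of the one-point compactification of $\R^d$, regard $V_1,V_2,T$ as
elements of $[-\infty,\infty]$, and regard $\Gamma$ as a probability measure on
$[-\infty,\infty]$. Then $(\beta,\Gamma,V_1,V_2,T)$ takes values in a compact
metrizable space. Every subsequence thus has a further subsequence along which
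this vector converges in law, to some $(\beta^*,\Gamma^*,V_1^*,V_2^*,T^*)$ with
$T^*<\infty$. By Skorokhod's representation theorem, we may take the convergence
to be almost sure.

For continuous $h,\chi_1,\chi_2$, the identity
\[
E[h(\beta,\Gamma)\chi_1(V_1)\chi_2(V_2)]
=E\Big[h(\beta,\Gamma)\int\chi_1\,d\Gamma\int\chi_2\,d\Gamma\Big]
\]
passes to the limit. So $V_1^*,V_2^*$ are i.i.d.\ given $(\beta^*,\Gamma^*)$.

For $\|z\|_1\le r$ we have $V_j+z'\beta\le T-r\|\beta\|_\infty$. Hence
$V_j^*<\infty$. On $\{\beta^*=\infty\}$, it also follows that $V_j^*=-\infty$ and
$(V_j+z'\beta)^+\to0$. Choose $b^*\in\R^d$ with $P(\beta=b^*)=0$. Set
$\tilde\beta=\beta^*$ when $\beta^*$ is finite and $\tilde\beta=b^*$ otherwise, and
set
\[
\tilde V_j=V_j^*\vee(-r\|\tilde\beta\|_\infty).
\]
The law of $(\tilde\beta,\tilde V_1,\tilde V_2)$ is a conditionally i.i.d.\ law on
$\R^{d+2}$. For $\|z\|_1\le r$,
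\[
(V_j+z'\beta)^+\to(V_j^*+z'\tilde\beta)^+=(\tilde V_j+z'\tilde\beta)^+
\quad\text{almost surely}.
\]
By the convergence of \eqref{eq:pair}, this law and the law of $(\beta,V_1,V_2)$
under $P$ satisfy (H), with $\kappa$ constant. By Lemma \ref{lem:fill},
$\tilde\beta$ has the law of $\beta$ under $P$. Since $b^*$ is not an atom of that
law, $\beta^*$ is almost surely finite and has that law too. The subsequence was
arbitrary, which proves the theorem.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:large}]
Fix $x_1,\dots,x_K\in B_x$. For $k\in\{0,K+1,\dots,J\}$ and $\delta\in I^K$, the
share of $k$ is the probability of
$\{\kappa=k,\ x_j'\beta+e_j\le-\delta_j\text{ for all }j\le K\}$. The two laws of
$(\kappa,(x_j'\beta+e_j)_{j\le K})$ therefore agree on half-open boxes with corners
in $(-I)^K$, and hence on $(-I)^K$. This set has probability one under $P$, so the
two laws coincide.

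It follows that (H) holds for $V_j=x'\beta+\delta+e_j$, for any $x\in B_x$ and any
$\delta\in\R$. By Lemma \ref{lem:loc}, the two laws of
$(\beta,\kappa,e_1,\dots,e_K)$ agree on the event that $x'\beta+e_j>-\delta$ for
all $j\le K$. Let $\delta\to\infty$.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:pcm}]
Fix $\omega\in B$ and $(z,a)\in\R^{d+1}$. For small $h>0$, the market with
$w_1=\omega$ and $w_2=\dots=w_K=\omega-h(z,a)$ lies in $\Omega$. Product 1 loses all
ties, so its share in this market is
\[
F\{b:v(\omega,b)>R(b),\ z'b+a>0\}.
\]
By the Cram\'er--Wold theorem, these shares determine the restriction of $F$ to
$\{b:v(\omega,b)>R(b)\}$. Countably many such sets cover $C$, so demand determines
$F$ on $C$. A consumer with $b\notin C$ chooses $\kappa(b)$ throughout $\Omega$.
Given $F$ on $C$, demand therefore determines, and is determined by, the masses of
the sets $\{b\notin C:\kappa(b)=k\}$.
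\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:sharp}]
(i) Choose $b_0$ such that the numbers $\bar v_j=v(w_j^0,b_0)$ differ. Ties will
have probability zero, so we may assume $a=\bar v_1-\bar v_2>0$. Put
$L=|\bar v_1|+|\bar v_2|+2a+1$, and let $\nu$ be the standard normal law on $\R^2$.
For $0<r<\min(a/2,1)$, partition the plane into
\[
C_1=(-\infty,L]^2,\qquad
C_2=\{y\notin C_1:\big||y_1-y_2|-a\big|\le2r\},\qquad
C_3=\R^2\setminus(C_1\cup C_2).
\]
Let $p=\nu\{y\in C_3:y_2-y_1>a+2r\}$ and $q=\nu\{y\in C_3:|y_1-y_2|<a-2r\}$. By
symmetry, $\nu(C_3)=2p+q$. As $r\to0$, $\nu(C_2)$ tends to zero and $q$ increases
to a positive limit. Fix $r$ such that $q>\nu(C_2)$. Then choose a ball $A$ around
$b_0$ and a neighborhood of $w^0$ on which $|v(w_j,b)-\bar v_j|<r$ for all
$b\in A$.

Under $P$, let $\beta$ be uniform on $A$ and independent of $\epsilon\sim\nu$. In
every market of the neighborhood, the consumers with $\epsilon\in C_3$ contribute
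$p$ to the share of product 2 and $p+q$ to the share of product 1. We build
$\tilde P$ from three groups. In the first two, $\beta$ is uniform on $A$ and
independent of the shocks.

The first group has mass $\nu(C_1)$ and i.i.d.\ normal shocks truncated to
$(-\infty,L]$. It reproduces $\nu$ on $C_1$.

The second group has mass $2\nu(C_2)$. Its type includes a point $y$ drawn from
$\nu$ conditioned on $C_2$, and its two shocks are i.i.d.\ uniform on
$\{y_1,y_2\}$. By symmetry, this group reproduces $\nu$ on $C_2$ and places an
additional mass $\nu(C_2)$ on diagonal points $(y_j,y_j)$. These points satisfy
$y_j>L-2a$, so the consumers located there always buy product 1.

The third group has the remaining mass $\pi=2p+q-\nu(C_2)>2p$ and slope $b_0$. A
consumer whose shocks are i.i.d.\ uniform on $\{L+2a,L+4a,\dots,L+2na\}$ always
buys, and buys product 2 exactly when $\epsilon_2>\epsilon_1$. This has probability
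$(1-1/n)/2$. Since $p/\pi<1/2$, we can mix the type with $n=1$ and a type with
large $n$ so that a fraction $p/\pi$ of the group buys product 2.

The diagonal points and the third group together contribute $p$ to product 2 and
$p+q$ to product 1. So $\tilde P\in\M_2$ has the same demand as $P$ on the
neighborhood, and its slope distribution has an atom at $b_0$.

(ii) By (F2), there is a smooth compactly supported density $g$ such that
\begin{equation}\label{eq:g}
\int t^{2n}|\hat g(t)|^2dt=2\pi\|g^{(n)}\|_2^2\le C_0^{n+1}\mu_n^2
\end{equation}
for some $C_0$ and all $n$. Consider two groups of consumers whose slopes are
uniform on two disjoint balls. In group $i$, let $\epsilon_j=L\xi_j+\zeta_j$, where
$\xi_j$ is uniform on $\{1,\dots,q_i\}$ and $\zeta_j$ has density $g$. Within each
group, all these variables and $\beta$ are independent.

Since $B$ is bounded, $L$ can be chosen so large that, in every market of $B^2$,
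everyone buys, and the product with the larger $\xi_j$ is chosen when
$\xi_1\ne\xi_2$. The share of product 1 in group $i$ is then
\[
\frac12+\frac1{q_i}\Big(k_i(w)-\frac12\Big),
\]
where $k_i(w)$ is the probability in that group of
$v(w_1,\beta)+\zeta_1>v(w_2,\beta)+\zeta_2$. Demand depends on the group masses
$\pi_i$ and on the $q_i$ only through the ratios $\pi_i/q_i$. The two choices
\[
(\pi_1,\pi_2;q_1,q_2)=(\tfrac13,\tfrac23;1,2)\qquad\text{and}\qquad
(\pi_1,\pi_2;q_1,q_2)=(\tfrac23,\tfrac13;2,1)
\]
thus give the same demand and different laws of $\beta$. The group is a function of
$\beta$, so both structures are as in Example \ref{ex:dhk}. Both satisfy
$\varphi_\eta\le|\hat g|^2$, and \eqref{eq:g} gives the required bound.

(iii) With $g$ as in (ii), let $p=|\hat g|^2/\int|\hat g|^2$. This is a probability
density whose Fourier transform is supported in some interval $[-\ell,\ell]$. Let
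the shocks be i.i.d.\ with density $p$ and independent of $\beta$. Then
$\varphi_\eta$ has compact support, so Assumption \ref{as:smooth} holds. Give
$\beta$ one of the densities
\[
f(b)=\prod_{i=1}^dp(b_i),\qquad \tilde f(b)=f(b)\,(1+\cos\Lambda b_1),
\]
where $\Lambda>\ell+2\ell\sup_{(x,\delta)\in B}\|x\|$. Their Fourier transforms
agree at every $s$ with $|s_1|<\Lambda-\ell$. In particular, $\tilde f$ integrates
to one. The moment bounds follow from \eqref{eq:g} and $\tilde f\le2f$, after
enlarging $C_0$.

Under $f$, the characteristic function of $(U_1(w),U_2(w))$ is
\[
e^{i(t_1\delta_1+t_2\delta_2)}\,\hat f(t_1x_1+t_2x_2)\,\hat p(t_1)\,\hat p(t_2).
\]
It vanishes unless $|t_1|,|t_2|\le\ell$, and in that case
$\|t_1x_1+t_2x_2\|<\Lambda-\ell$ for $w\in B^2$. It is therefore unchanged when $f$
is replaced by $\tilde f$, and so is demand on $B^2$.
\end{proof}

\end{document}
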